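# Average-Case Hardness of Mirror Descent: Spurious Stationarity on Random Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mirror descent can stall near non-stationary boundary points when the gradient of its kernel blows up at the boundary. Existing hardness results for this effect choose either the initial point or the objective adversarially. We show that neither choice is needed. Consider minimizing $\frac12\boldsymbol x^\top Q\boldsymbol x$ over $[0,1]^n$, where $Q$ is a symmetric matrix of fixed bandwidth at least $17$ with independent uniform entries. With probability exponentially close to one in $n$, mirror descent needs $\exp(\epsilon^{-\Theta(1)})$ iterations to bring the stationarity gap per coordinate below $\epsilon$. We prove both the lower and the upper bound. Projected gradient descent needs only $O(\epsilon^{-2})$ iterations. The lower bound covers all the standard boundary-singular kernels, including the Shannon and Burg entropies. It holds simultaneously for every well-centered initial point and every step-size sequence below a given bound, and it extends to Gaussian entries. When a random linear term is added, the running time still exceeds every quasi-polynomial in $1/\epsilon$.

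## 1. Introduction

We consider the nonconvex quadratic program

$$\min_{\boldsymbol x\in\mathcal X}\ f(\boldsymbol x):=\tfrac12\boldsymbol x^\top Q\boldsymbol x,\qquad \mathcal X:=[0,1]^n, \tag{P}$$

where $Q$ is a random symmetric band matrix. The algorithm under study is mirror descent, also called the Bregman proximal gradient method [4]:

$$\boldsymbol x^{k+1}=\operatorname*{argmin}_{\boldsymbol z\in\mathcal X}\Big\{\nabla f(\boldsymbol x^k)^\top\boldsymbol z+\frac1{t_k}D_h(\boldsymbol z,\boldsymbol x^k)\Big\}. \tag{1.1}$$

Here $t_k>0$, and $D_h$ is the Bregman divergence of a separable kernel $h$. We measure stationarity by

$$\operatorname{Gap}(\boldsymbol x):=\max_{\boldsymbol z\in\mathcal X}\nabla f(\boldsymbol x)^\top(\boldsymbol x-\boldsymbol z)=\sum_{i=1}^n\max\{x_i\nabla_if(\boldsymbol x),\ (x_i-1)\nabla_if(\boldsymbol x)\}. \tag{1.2}$$

This function is continuous and vanishes exactly at the stationary points. It is a sum of $n$ nonnegative terms, so we take $\operatorname{Gap}\le\epsilon n$ as the target accuracy.

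Chen, Li and So [5] found that boundary-singular kernels create *spurious stationary points*. These are non-stationary points near which the Bregman residual $D_h(\boldsymbol x^{k+1},\boldsymbol x^k)$ tends to zero. They proved that (1.1) lingers near such a point for any prescribed number of steps if it starts close enough. The revised version of their paper also constructs an objective on which this happens from a benign initial point. They asked whether a valid non-asymptotic rate can be recovered.

Later lower bounds also use designed objectives. Building on [12], Anagnostides, Panageas, Patris and Sandholm [1] constructed $m\times m$ potential games in which follow-the-regularized-leader methods, including multiplicative weights, need $2^{\Omega(m\log m)}$ steps to reach accuracy $1/\mathrm{poly}(m)$. For the continuous-time method with Euclidean regularizer, they constructed a smooth objective on which the gap stays bounded away from zero forever [2].

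The positive results concern regular or generic problems. Multiplicative weights converges to equilibrium in generic congestion games [10]. For the Shannon kernel, bounded iterates converge to stationary points of subanalytic objectives over polyhedra, at a locally linear rate under standard regularity conditions [6]. One could therefore hope that long stalls are a worst-case effect, like the exponential examples for the simplex method. *Does spurious stationarity change the complexity of mirror descent when the instance is random and the initial point is good?*

We prove that it changes the complexity from polynomial to exponential. For any fixed small $\epsilon$, and with probability tending to one exponentially fast in $n$, the number of iterations needed to reach $\operatorname{Gap}\le\epsilon n$ is

$$\boxed{\ \exp\big(\epsilon^{-\Theta(1)}\big)\ \text{ for mirror descent},\qquad O(\epsilon^{-2})\ \text{ for projected gradient descent}.\ }$$

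To our knowledge, this is the first superpolynomial average-case lower bound for finding stationary points by mirror descent.

**Main technical novelty.** A coordinate that has been pushed toward the boundary must undo its accumulated gradient before it can return. Successive waiting times can therefore grow geometrically. This mechanism underlies [1, 12] and the aging of population dynamics [3]. We combine it with a counter that makes exponentially many moves, in the spirit of the long local-search ascents of [8, 9]. The idea that rare regions can govern a disordered system goes back to Griffiths [7].

The difficulty is to make the counter likely enough to occur. A counter with $m$ levels normally has geometrically graded weights, and a random matrix supplies these with probability only $\exp(-\Omega(m^2))$. In our construction the *iterates* generate the geometric scales. All but a bounded number of matrix entries need only constant precision, so the construction occurs at a given location with probability $\exp(-O(m))$. It delays mirror descent for $2^{2^m-3}$ steps. A Green function estimate stops the constant errors from compounding across levels. A timer lets the counter reset itself from any well-centered initial point.

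**Notation.** Superscripts index iterations and subscripts index coordinates. We omit the iteration index when it is clear. For an index set $F$, we write $Q_{FF}$ for the principal submatrix. The letters $c,C$ denote positive constants that may change between occurrences. They never depend on $n$, $\epsilon$, or the size parameter $m$ in the proofs.

## 2. Assumptions and justification

**Assumption 1 (Kernel)** *We have $h(\boldsymbol x)=\sum_i\varphi(x_i)$, where $\varphi$ is closed and convex and satisfies the following.*

(i) *The set $\operatorname{int}(\operatorname{dom}\varphi)$ contains $(0,1)$ and has left endpoint $0$. On this set $\varphi$ is $C^2$, and $|\varphi'|\to\infty$ at its finite endpoints.*

(ii) *For some $p\ge1$, we have $1\le\varphi''(x)\le(x(1-x))^{-p}$ on $(0,1)$.*

Part (i) is the boundary behavior responsible for spurious stationary points. Part (ii) requires strong convexity and a singularity of at most polynomial order. Up to scaling, the assumption covers every kernel listed in [5]: the Shannon, Fermi–Dirac and Burg entropies, the fractional and inverse powers, and the Hellinger kernel moved to $[0,1]$. For the Fermi–Dirac entropy, (1.1) is multiplicative weights on a product of two-point simplices.

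**Assumption 2 (Random instance)** *Fix an integer $w\ge17$. The matrix $Q$ is symmetric, with $Q_{ij}=0$ for $|i-j|>w$. The entries $Q_{ij}$ with $i\le j\le i+w$ are independent and have a common density that is bounded away from zero on $[-1,1]$.*

The main examples are the uniform distribution on $[-1,1]$ and the standard Gaussian distribution. Throughout, we set $L:=2w+1$ and fix $\alpha\in(0,\frac12)$. A point is *well-centered* if it lies in $[\alpha,1-\alpha]^n$.

The following standard estimates give the benchmark for our results.

**Lemma 1** *Suppose that all entries of $Q$ lie in $[-1,1]$.*

(i) *Projected gradient descent with step $1/L$ reaches $\operatorname{Gap}\le\epsilon n$ within $\lceil2L^2/\epsilon^2\rceil$ iterations.*

(ii) *Mirror descent with a constant step $t\le1/L$ satisfies*
$$\tfrac12\sum_{k\ge0}\|\boldsymbol x^{k+1}-\boldsymbol x^k\|_2^2\le\sum_{k\ge0}D_h(\boldsymbol x^{k+1},\boldsymbol x^k)\le n.$$

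## 3. Main results

Assumptions 1 and 2 are in force throughout. Constants may depend on $\varphi$, $w$, $\alpha$, the entry distribution, and the step size or its bound.

**Theorem 2 (Average-case hardness)** *For every $\bar t>0$ there are $c,\epsilon_0>0$ such that, for all $n$ and all $\epsilon\in(0,\epsilon_0]$, the following holds with probability at least $1-2e^{-\epsilon n}$. For every well-centered $\boldsymbol x^0$ and every sequence of steps $t_k\in(0,\bar t\,]$, the iterates (1.1) satisfy*

$$\operatorname{Gap}(\boldsymbol x^k)>\epsilon n\qquad\text{for all }k\le\exp(\epsilon^{-c}). \tag{3.1}$$

*The same probability bound holds if $\boldsymbol x^0$ is instead drawn uniformly from $\mathcal X$, independently of $Q$.*

**Remark 3** (i) *In the first statement, the initial point and the steps may be chosen with full knowledge of $Q$. The theorem thus covers diminishing steps, backtracking and bounded line searches.*

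(ii) *Take uniform entries and $\epsilon=n^{-1/2}$. With probability at least $1-2e^{-\sqrt n}$, the gap exceeds $\sqrt n$ for $\exp(n^{c/2})$ iterations. Projected gradient descent brings it down to $1$ in $O(n^2)$ iterations.*

(iii) *With uniform entries and a constant step $t\le1/L$, Lemma 1 shows that some iterate in (3.1) has Bregman residual at most $n\exp(-\epsilon^{-c})$. On typical instances, the residual therefore understates the gap exponentially.*

The next result shows that the form of the bound (3.1) is correct.

**Theorem 4 (Upper bound)** *Let the entries be uniform on $[-1,1]$, and fix a constant step $t\in(0,1/L]$. There are $C,\epsilon_0>0$ such that, for all $n$ and all $\epsilon\in(0,\epsilon_0]$, the following holds with probability at least $1-2e^{-\epsilon^3n}$. For every well-centered $\boldsymbol x^0$, some $k\le\exp(\epsilon^{-C})$ satisfies $\operatorname{Gap}(\boldsymbol x^k)\le\epsilon n$.*

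**Corollary 5** *In the setting of Theorem 4, let $k_\epsilon$ be the first iteration with $\operatorname{Gap}\le\epsilon n$. For all sufficiently small $\epsilon$, with probability at least $1-4e^{-\epsilon^3n}$, every well-centered initial point gives*

$$\exp(\epsilon^{-c})\le k_\epsilon\le\exp(\epsilon^{-C}).$$

For this ensemble, unmodified mirror descent therefore has a dimension-free rate in a valid stationarity measure, but the rate is only polylogarithmic in the number of iterations.

Our construction uses the homogeneity of $f$ to generate small scales. A superpolynomial lower bound survives without homogeneity.

**Theorem 6 (Random linear term)** *Replace $f$ by $\frac12\boldsymbol x^\top Q\boldsymbol x+\boldsymbol b^\top\boldsymbol x$, where the entries of $\boldsymbol b$ are further independent draws from the entry distribution. Then Theorem 2 holds with the range in (3.1) replaced by*

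$$k\le\exp\Big(\exp\big(c\sqrt{\log(1/\epsilon)}\,\big)\Big).$$

## 4. Closing remark

Random data, careful initialization and bounded step-size tuning do not give mirror descent a polynomial stationarity guarantee. Such a guarantee requires a change to the method, as proposed in [5], or more structure in the objective.

The lower bound comes from rare blocks of $Q$. Our exponent $c$ and threshold $\epsilon_0$ are very small, so the theorems describe asymptotic complexity and do not predict behavior at moderate accuracy. We have not optimized the bandwidth $17$, and we do not know whether Theorem 6 is sharp. Dense matrices do not contain the isolated blocks that we use, which leaves the following question:

*Does mirror descent also need superpolynomial time when $Q$ is a dense Gaussian matrix?*

---

Appendix A records elementary facts and proves Lemma 1. Appendix B constructs a deterministic trap and states its key property, Proposition 9. Appendices C and D prove that proposition. Appendix E derives the main results.

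## Appendix A. Supplementary facts

Adding a linear function to $\varphi$ does not change $D_h$, so we assume $\varphi'(\frac12)=0$. Integrating Assumption 1 (ii) gives

$$|\varphi'(x)|\le(x(1-x))^{-p},\qquad x\in(0,1). \tag{A.1}$$

Set $Y_0:=1+2\max\{|\varphi'(\alpha)|,|\varphi'(1-\alpha)|\}$ and $\psi(y):=\operatorname{argmin}_{z\in[0,1]}\{\varphi(z)-yz\}$. The function $\psi$ is positive, nondecreasing and $1$-Lipschitz. It satisfies $\varphi'(\psi(y))=y$ whenever $\psi(y)<1$. With $\boldsymbol g^k=\nabla f(\boldsymbol x^k)$, the update (1.1) reads

$$x_i^{k+1}=\psi(y_i^k-t_kg_i^k),\qquad y_i^k:=\varphi'(x_i^k). \tag{A.2}$$

We call $y_i$ the *dual variable* of $x_i$. Each coordinate moves against its gradient, by at most $t_k|g_i^k|$. This gives the following.

**Fact 1 (No overshoot)** *Let $V$ be a sum of at most nine coordinates, and let $t_k\le\frac19$. If $V^k\le\lambda$ and each of these coordinates has gradient at least $V^k-\lambda$, then $V^{k+1}\le\lambda$. If $V^k\ge\lambda$ and each has gradient at most $V^k-\lambda$, then $V^{k+1}\ge\lambda$.*

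**Proof of Lemma 1** We have $\|Q\|_2\le L$. On $\mathcal X$ we also have $\|\nabla f\|_\infty\le L$ and $|f|\le Ln/2$.

(i) Each step lowers $f$ by at least $\frac L2\|\boldsymbol x^{k+1}-\boldsymbol x^k\|_2^2$. The squared step lengths thus sum to at most $2n$. If $g_i\ge0$, then
$$x_ig_i\le L\min\{x_i,g_i/L\}=L|x_i^{k+1}-x_i^k|,$$
and the case $g_i<0$ is symmetric. Hence $\operatorname{Gap}(\boldsymbol x^k)\le L\sqrt n\,\|\boldsymbol x^{k+1}-\boldsymbol x^k\|_2$, which proves (i).

(ii) The optimality condition of (1.1) gives
$$t\,(\boldsymbol g^k)^\top(\boldsymbol x^{k+1}-\boldsymbol x^k)\le-D_h(\boldsymbol x^{k+1},\boldsymbol x^k)-D_h(\boldsymbol x^k,\boldsymbol x^{k+1}).$$
Both divergences are at least $\frac12\|\boldsymbol x^{k+1}-\boldsymbol x^k\|_2^2$. Since $t\le1/L$, each step lowers $f$ by at least $D_h(\boldsymbol x^{k+1},\boldsymbol x^k)/t$. Summing proves (ii). ■

## Appendix B. A robust trap

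### B.1. A counter with nine states

Let $m\ge3$. Levels $0,\dots,m$ have the state sets

$$\Sigma_0=\Sigma_1=\{0,1\},\qquad \Sigma_j=\mathbb Z_9\quad(2\le j<m),\qquad \Sigma_m=\{0,3,6\}.$$

Level $0$ belongs to the timer and plays no role in this subsection. Multiples of $3$ are called *idle*, and the other states are called *busy*. Each state has an ordered list, with entries read modulo $9$:

$$\mathcal L(3i)=(6i),\qquad \mathcal L(3i+1)=(6i,\dots,6i+3),\qquad \mathcal L(3i+2)=(6i+3,\dots,6i+6).$$

A configuration $\boldsymbol z\in\Sigma_1\times\dots\times\Sigma_m$ is *legal* if $z_{j+1}\in\mathcal L(z_j)$ for all $1\le j<m$. A *legal change* alters one level and produces a legal configuration. Put $N:=2^m-3$.

**Lemma 7** *There are legal configurations $\boldsymbol z^{-1}=(0,\dots,0)$, $\boldsymbol z^0=(1,0,\dots,0)$, $\boldsymbol z^1,\dots,\boldsymbol z^N$ with the following properties. Move $\nu$, from $\boldsymbol z^{\nu-1}$ to $\boldsymbol z^\nu$, changes a single level $j_\nu$ from a state $a_\nu$ to a state $b_\nu$. Moreover:*

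(i) *For $\nu\ge1$, we have $j_\nu\ge2$ and $|j_\nu-j_{\nu-1}|=1$, and $b_\nu$ comes after $a_\nu$ in $\mathcal L(z^\nu_{j_\nu-1})$.*

(ii) *If $j_{\nu+2}=j_\nu$, then $b_{\nu+2}\ne a_\nu$.*

(iii) *For $0\le\nu<N$, the only legal changes of $\boldsymbol z^\nu$ at levels $j\ge2$ are the forward change to $\boldsymbol z^{\nu+1}$ and, if $\nu\ge1$, the backward change to $\boldsymbol z^{\nu-1}$. The configuration $\boldsymbol z^{-1}$ has no legal change at these levels.*

**Proof** We define a procedure $\mathrm{Run}(j)$. It applies when $\mathcal L(z_{j-1})=(3i,\dots,3i+3)$ and $z_j=3i$. For $j=m$, it is the single move $3i\to3i+3$. For $j<m$, it is

$$3i\to3i+1;\quad \mathrm{Run}(j+1);\quad 3i+1\to3i+2;\quad \mathrm{Run}(j+1);\quad 3i+2\to3i+3.$$

The two recursive calls take level $j+1$ from $6i$ to $6i+3$ and then to $6i+6$, so all configurations are legal. Starting at $\boldsymbol z^0$, the procedure $\mathrm{Run}(2)$ makes $2^m-3$ moves and satisfies (i). Its moves add $1$ to a state, or $3$ at level $m$, which gives (ii).

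For (iii), note that every level after an idle level is idle and has only one permitted state. This settles $\boldsymbol z^{-1}$. For $\nu\ge0$, let $l$ be the last busy level of $\boldsymbol z^\nu$. No level beyond $l+1$ can change.

For $2\le j\le l+1$, level $j-1$ permits the states $3i,\dots,3i+3$ for some $i$. Their lists are
$$(6i),\qquad(6i,\dots,6i+3),\qquad(6i+3,\dots,6i+6),\qquad(6i+6).$$
A busy state belongs to at most one of these lists, and an idle state to exactly two. If $j=m$, only two of the four permitted states exist. Thus no level $2\le j<l$ can change, and each of the levels $l$ and $l+1$ has at most one legal change. This gives at most two changes at levels $j\ge2$, and at most one when $\nu=0$. The forward and backward changes are distinct by (i), so they account for all of them. ■

### B.2. The quadratic function

We choose the constants in the following order.

1. Choose $\sigma\in(0,\alpha/100]$ and $U>0$ so that, with $\ell_0:=\alpha\sigma/4$ and $H:=\varphi'(5\sigma)-\varphi'(\ell_0/32)$,
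$$\frac2{21\sigma}\int_0^U\psi(-Y_0-r)\,dr\ge Y_0+H+2. \tag{B.1}$$
If the integral over $[0,\infty)$ diverges, any $\sigma$ works with $U$ large. Otherwise monotonicity gives $r\psi(-r)\to0$ as $r\to\infty$, that is, $x\varphi'(x)\to0$ as $x\downarrow0$. Then $\sigma H\to0$ as $\sigma\downarrow0$, so $U=1$ works with $\sigma$ small.

2. Choose $\rho\in(0,\alpha/1000]$ so that
$$\varphi'(9\sigma\rho)\le-2(Y_0+U+1). \tag{B.2}$$
Set $r_0:=\alpha\rho^2/96$ and $\tau:=\alpha r_0/768$.

3. Choose $\theta>0$ sufficiently small, and set $\omega:=\theta\ell_0/8$. Then choose $\delta\in(0,\theta]$ sufficiently small and $K\ge8$ sufficiently large. The proofs impose finitely many requirements on these choices, none involving $m$.

Finally, let $m$ be sufficiently large, and put

$$\ell_j:=\ell_0(\rho/4)^j,\qquad \ell:=\ell_m,\qquad \zeta:=\ell^3,\qquad Y:=\varphi'(1-\alpha)-\varphi'(\zeta),$$
$$R:=\ell^{-3p-3},\qquad \gamma:=\frac{\ell}{8K^mR},\qquad \kappa:=\gamma^{p+4}.$$

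Then $\kappa\ge C^{-m}$. By (A.1), we have $Y\le C\ell^{-3p}$, so $\ell^2R/Y\to\infty$ as $m\to\infty$.

Define the interaction between states by

$$B(a,b):=\begin{cases}-\tau i&\text{if $b$ has position $i\in\{0,1,2,3\}$ in }\mathcal L(a),\\ 1&\text{if }b\notin\mathcal L(a).\end{cases}$$

The trap has $9m-8$ coordinates. The first three are $q,d,s$. They are followed by $u_{j,a}$ for $0\le j\le m$ and $a\in\Sigma_j$, ordered by level. The *mass* of level $j$ is $S_j:=\sum_au_{j,a}$. Let $Q^\circ$ be the Hessian of

$$\begin{aligned}f^\circ:={}&-\tfrac12s^2-\sigma sS_0+\tfrac12\sum_{j=0}^mS_j^2-\rho\sum_{j=0}^{m-1}S_jS_{j+1}\\&+\theta\sum_{j=1}^{m-1}\sum_{a,b}B(a,b)\,u_{j,a}u_{j+1,b}\\&+\omega sd+(4\theta d-\gamma s)u_{0,1}+\theta(u_{0,0}-u_{0,1})u_{1,1}\\&+\gamma^{p+3}sq.\end{aligned} \tag{B.3}$$

The first line makes consecutive masses decrease by a factor close to $\rho$. The second encodes the counter. The third is the timer, which holds level $1$ in state $0$ while the counter resets. The last keeps the gap positive until the counter starts. The matrix $Q^\circ$ has bandwidth at most $17$, and its entries lie in $[-1,1]$.

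**Definition 8** *A trap is a symmetric matrix $M=Q^\circ+E$, where $E$ has bandwidth at most $w$, has entries in $[-\delta,0]$, and vanishes unless both indices belong to levels $j\ge2$.*

**Proposition 9** *Let $M$ be a trap. Run (A.2) from any $\boldsymbol x^0\in[\alpha,1-\alpha]^{9m-8}$ with*
$$t_k\in(0,\tfrac19],\qquad \boldsymbol g^k=M\boldsymbol x^k+\boldsymbol\xi^k,\qquad\|\boldsymbol\xi^k\|_\infty\le\kappa .$$
*Then*
$$\max_{\boldsymbol x'\in[0,1]^{9m-8}}(\boldsymbol g^k)^\top(\boldsymbol x^k-\boldsymbol x')\ge\kappa\qquad\text{for all }k\le2^N.$$

Appendices C and D work in the setting of this proposition. The *time* of iteration $k$ is $T_k:=\sum_{i<k}t_i$. By changing the steps after iteration $2^N$, we may assume $T_k\to\infty$. The *rate* of a quantity at iteration $k$ is its increment divided by $t_k$.

## Appendix C. Control of the masses

The gradient of a level coordinate is

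$$g_{j,a}=\sum_{i,b}M_{ja,ib}\,u_{i,b}-\sigma_{j,a}+\xi_{j,a}, \tag{C.1}$$

where $\sigma_{j,a}=0$ for $j\ge1$, and $\sigma_{0,a}\in[\alpha\sigma/2,2\sigma]$ whenever $s\ge\alpha$. The coefficients satisfy

$$M_{ja,ib}\in\begin{cases}[1-\theta,1],&i=j,\\ [-\rho-2\theta,-\rho+2\theta],&|i-j|=1,\\ [-\theta,0],&2\le|i-j|\le w,\end{cases} \tag{C.2}$$

and they vanish for $|i-j|>w$. In particular, all interactions between different levels are nonpositive.

**Lemma 10** *At every iteration, $s\ge\alpha$, $u_{j,a}\le1-\alpha$ and $S_j\ge\ell_j$. The coordinates $q$ and $d$ are nonincreasing.*

**Proof** We use induction on $k$. If $s\ge\alpha$, then (B.3) gives $g_s<0$, $g_q>0$ and $g_d>0$. This proves the claims about $s,q,d$.

By (C.1) and (C.2), we have $g_{j,a}\ge\frac12(u_{j,a}-\frac12)$. A coordinate above $\frac12$ cannot increase, and by Fact 1 a coordinate at most $\frac12$ stays so.

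For $j\ge1$, we have $g_{j,a}\le S_j-\frac\rho2\ell_{j-1}+\kappa\le S_j-\ell_j$. Similarly, $g_{0,a}\le S_0-\alpha\sigma/2+\kappa\le S_0-\ell_0$. Fact 1 preserves the lower bounds on the masses. ■

Consequently, every dual variable other than $y_s$ has rate exactly minus its gradient. Also,

$$y_{j,b}-y_{j,a}\ge Y\quad\Longrightarrow\quad u_{j,a}\le\zeta. \tag{C.3}$$

A *pattern* $\mathcal A$ assigns to each level either the whole set $\mathcal A_j=\Sigma_j$ or a singleton $\mathcal A_j\subset\Sigma_j$. The level is called *free* in the first case and *pinned* in the second. An iterate *conforms* to $\mathcal A$ if $u_{j,a}\le\zeta$ whenever $a\notin\mathcal A_j$. Level $j$ is *controlled* if at most five of the levels before it are free.

The next lemma determines the mass of a controlled level up to a factor independent of its depth.

**Lemma 11** *Every pattern $\mathcal A$ has a vector $\boldsymbol v=(v_0,\dots,v_m)$, called its profile, such that the following hold.*

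(i) *We have $v_j\ge\ell$ and $\rho/2\le v_{j+1}/v_j\le2\rho$.*

(ii) *If $\boldsymbol v'$ is the profile obtained by pinning more levels, then $\boldsymbol v'\le\boldsymbol v$, and $v_j\le2v_j'$ at each controlled level of $\mathcal A$.*

(iii) *Suppose that $T_k\ge R$ and all iterates with times in $[T_k-R,T_k]$ conform to $\mathcal A$. Then $S_j^k\le v_j$ for every $j$, and $S_j^k\ge\alpha v_j/24$ for every controlled $j$.*

*In addition, there is a constant $T_b$, independent of $\theta,\delta,K,m$, such that*

$$S_0\le5\sigma,\qquad S_j\le9\sigma\rho\quad(j\ge1)\qquad\text{from time }T_b\text{ on}. \tag{C.4}$$

**Proof** *Step 1: Comparison systems.* Let $D_j^-$ and $D_j^+$ be the minimum and maximum of $M_{ja,jb}$ over $a,b\in\mathcal A_j$. Define nonnegative matrices with zero diagonal by

$$A^+_{ji}:=\frac{\max(-M_{ja,ib})}{D_j^-},\qquad A^-_{ji}:=\frac{\min(-M_{ja,ib})}{D_j^+}\qquad(i\ne j),$$

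where $a\in\mathcal A_j$ and $b\in\mathcal A_i$. Entries next to the diagonal lie within $4\theta$ of $\rho$. All other entries are at most $2\theta$, and the row sums are at most $\frac18$.

Let $\boldsymbol e_0$ be the unit vector of level $0$, and set
$$\boldsymbol v^\pm:=(I-A^\pm)^{-1}\boldsymbol e_0,\qquad\boldsymbol v:=3\sigma\boldsymbol v^+.$$
Then $1\le v_0^\pm\le2$ and $v_j^\pm\ge\frac\rho2v_{j-1}^\pm$. We prove $v_j^\pm\le2\rho v_{j-1}^\pm$ by downward induction on $j$. The induction hypothesis gives $v_i^\pm\le v_j^\pm$ for $i>j$. Hence
$$v_j^\pm\le\big(\rho+4\theta+2w\theta(2/\rho)^w\big)v_{j-1}^\pm+\tfrac18v_j^\pm,$$
which suffices for small $\theta$. This proves (i).

*Step 2: A Green function estimate.* We claim that

$$v_i^+\le2v_i^-\qquad\text{at every controlled level }i. \tag{C.5}$$

Let $G:=(I-A^-)^{-1}$. It is nonnegative, its row sums are at most $2$, and
$$\boldsymbol v^+-\boldsymbol v^-=G(A^+-A^-)\boldsymbol v^+.$$
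Row $l$ of $A^+-A^-$ vanishes unless a free level lies within distance $w$ of $l$. Call the remaining rows *defective*. They satisfy
$$\big((A^+-A^-)\boldsymbol v^+\big)_l\le\theta'v_l^+,\qquad\theta':=16w\theta(2/\rho)^w.$$

Expand $G=\sum_{r\ge0}(A^-)^r$ as a sum over weighted paths. For $i\ne l$, we have $G_{il}=F_{il}G_{ll}$, where $F_{il}$ is the total weight of the paths from $i$ that first reach $l$ at their last step. Iterating the inequality $\boldsymbol v^+\ge A^-\boldsymbol v^+$, and stopping each path when it reaches $l$, gives $v_i^+\ge F_{il}v_l^+$. Thus $G_{il}v_l^+\le2v_i^+$.

If $i$ is controlled, there are at most $5(2w+1)+w\le12w$ defective rows $l<i$. Since $\boldsymbol v^+$ is decreasing, we also have $\sum_{l\ge i}G_{il}v_l^+\le2v_i^+$. Therefore
$$v_i^+-v_i^-\le\theta'(24w+2)v_i^+\le\tfrac12v_i^+$$
for small $\theta$. This proves (C.5).

Pinning more levels gives an upper comparison matrix that lies between $A^-$ and $A^+$. Hence $3\sigma\boldsymbol v^-\le\boldsymbol v'\le\boldsymbol v$, and (ii) follows.

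*Step 3: Relaxation.* Consider a time interval on which the iterates conform to $\mathcal A$, and put $V_j:=\sum_{a\in\mathcal A_j}u_{j,a}$. The omitted coordinates and the error $\boldsymbol\xi$ contribute at most $L\zeta+\kappa\le\ell^2/16$ to (C.1).

Let $\eta\in[\ell^2,9]$, and suppose that $V_i\le2\sigma v_i^++\eta$ for all $i$ from some time on. Set $\lambda:=2\sigma v_j^++\eta/2$. For $a\in\mathcal A_j$,
$$g_{j,a}\ge D_j^-\big(V_j-2\sigma v_j^+-\eta/8\big)-\eta/16\ge D_j^-(V_j-\lambda)+\eta/8.$$
By Fact 1, the inequality $V_j\le\lambda$ persists once it holds. Until then, all these dual variables decrease at rate at least $\eta/8$, while one of the coordinates exceeds $\eta/18$. By (A.1), this lasts for time at most $C\eta^{-p-1}$, where $C$ depends only on $\varphi$ and $\alpha$.

Starting with $\eta=9$ and halving repeatedly, we obtain for every $\eta\in[\ell^2,9]$

$$V_j\le2\sigma v_j^++\eta\quad\text{for all $j$, after time }C\eta^{-p-1}. \tag{C.6}$$

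Taking all levels free and $\eta=\sigma\rho$ gives (C.4).

For the lower bound, suppose that $V_i\ge\frac{\alpha\sigma}2v_i^--\eta$ for all $i$, and set $\lambda:=\frac{\alpha\sigma}2v_j^--\eta/2$. The same calculation gives
$$g_{j,a}\le D_j^+(V_j-\lambda)-\eta/8\qquad(a\in\mathcal A_j).$$
The inequality $V_j\ge\lambda$ persists once it holds. Until then, all these dual variables increase at rate at least $\eta/8$. One of the coordinates starts above $\zeta$, because $S_j\ge\ell$, and none exceeds $1-\alpha$. This lasts for time at most $8Y/\eta$.

Both errors are therefore at most $\ell^2$ after time $C(\ell^{-2p-2}+Y\ell^{-2})\le R-1$. Since $\frac{\alpha\sigma}4v_j^\pm\ge\ell$, it follows that
$$\tfrac{\alpha\sigma}4v_j^-\le S_j\le3\sigma v_j^+.$$
Together with (C.5), this proves (iii). ■

We record two consequences for later use. Suppose Lemma 11 (iii) applies, and let $j\ge2$ and $a,a'\in\Sigma_j$. The first line of (B.3) cancels from $g_{j,a}-g_{j,a'}$. The terms $E\boldsymbol x$ and $\boldsymbol\xi$ contribute at most $2\delta L(2/\rho)^wv_{j-1}+2\kappa$. Hence

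$$|g_{j,a}-g_{j,a'}|\le v_{j-1}. \tag{C.7}$$

Suppose also that all levels up to $\min\{j+1,m\}$ are controlled, and write $\pi_i(b):=u_{i,b}/S_i$. For small $\delta$ and large $m$, up to an error of at most $\tau/20$,

$$\frac{g_{j,a}-g_{j,a'}}{\theta S_{j-1}}=\sum_b\pi_{j-1}(b)\big[B(b,a)-B(b,a')\big]+r\sum_b\pi_{j+1}(b)\big[B(a,b)-B(a',b)\big]. \tag{C.8}$$

Here $r:=S_{j+1}/S_{j-1}$ lies in $[\alpha\rho^2/96,\ 96\rho^2/\alpha]\subseteq[r_0,\frac1{10}]$. The second sum is absent when $j=m$. We call the left side the *normalized rate* of $y_{j,a'}-y_{j,a}$.

## Appendix D. Proof of Proposition 9

### D.1. The timer holds

For $j=0,1$, put $\Delta_j:=y_{j,0}-y_{j,1}$. We have $B(0,0)=B(1,0)=0$, and $B(0,b)=1$ for $b\ne0$. Thus (B.3) gives, up to errors of at most $2\kappa$,

$$\begin{aligned}\operatorname{rate}(\Delta_0)&=4\theta d-\gamma s-2\theta u_{1,1},\\ \operatorname{rate}(\Delta_1)&=\theta(u_{0,0}-u_{0,1})-\theta W,\qquad 0\le W\le2(S_2-u_{2,0}),\\ \operatorname{rate}(y_d)&=-\omega s-4\theta u_{0,1}.\end{aligned} \tag{D.1}$$

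All three rates have absolute value at most $20\theta$.

**Lemma 12** *There is a constant $T_a$, independent of $m$, such that $\Delta_1>0$ at all times in $[T_a,1/(2\gamma)]$.*

**Proof** Let $k_b$ be the first iteration of time at least $T_b$. We require $20\theta(T_b+1)\le1$. Then $\Delta_0,\Delta_1,y_d\ge-Y_0$ at $k_b$.

From then on, (C.4) gives $y_{1,1}\le\varphi'(9\sigma\rho)-\Delta_1$. Therefore

$$y_d+\Delta_1\ge\varphi'(9\sigma\rho)\quad\Longrightarrow\quad u_{1,1}\le d\quad\Longrightarrow\quad\operatorname{rate}(\Delta_0)\ge2\theta d-2\gamma. \tag{D.2}$$

Set $\chi_k:=21\theta\sigma(T_k-T_{k_b})$. By (C.4) and (D.1), both $y_d$ and $\Delta_1$ are at least $-Y_0-\chi_k$. Let $k_a$ be the first iteration with $\chi_k\ge U$. Its time is bounded independently of $m$, and $\chi_{k_a}\le U+1$. By (B.2), the premise of (D.2) holds for $k_b\le k\le k_a$.

A left Riemann sum of a nonincreasing function dominates its integral. Hence (B.1) gives, for large $m$,
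$$\Delta_0^{k_a}\ge-Y_0+\frac2{21\sigma}\int_0^U\psi(-Y_0-r)\,dr-2\gamma T_{k_a}\ge H+1.$$

Whenever $k\ge k_a$ and $\Delta_0\ge H$, we have $u_{0,1}\le\ell_0/32$. Using $S_0\ge\ell_0$ and $2S_2\le\ell_0/8$, we get
$$\operatorname{rate}(\Delta_1)\ge\theta\ell_0/2,\qquad\operatorname{rate}(y_d)\ge-\theta\ell_0/2.$$
Thus $y_d+\Delta_1$ does not decrease, and (D.2) continues to give $\operatorname{rate}(\Delta_0)\ge-2\gamma$. By induction, $\Delta_0\ge H$ until time $1/(2\gamma)$. Throughout this period $\Delta_1$ increases at rate at least $\theta\ell_0/2$, starting from at least $-Y_0-U-1$. This proves the lemma. ■

Let $k_0$ be the first iteration with $T_k\ge T_a$ and $\Delta_1\le0$. Then $T_{k_0}>1/(2\gamma)$. Lemma 14 will show that $k_0$ is finite.

### D.2. The counter resets

Set $P_1:=R$ and $P_j:=K^jR/\ell$ for $2\le j\le m$. For large $m$, we have $P_1\ge T_a$. Also, $T_{k_0}>4P_m$.

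**Lemma 13** *Let $2\le j\le m$ and $a\in\Sigma_j\setminus\{0\}$. The difference $y_{j,0}-y_{j,a}$ has normalized rate at least $\frac14$ when $T_k\ge P_{j-1}$ and $k<k_0$. It exceeds $2Y$ when $T_k\ge P_j-R$ and $k\le k_0$.*

**Proof** Let $\mathcal A^i$ pin levels $2,\dots,i$ at state $0$ and leave the other levels free. Denote its profile by $\boldsymbol v^i$. Lemma 11 (i) and (ii) give

$$v_l^m\le v_l^i\le2\cdot4^{\,l-i}v_l^m\qquad(1\le i\le l\le m). \tag{D.3}$$

We use induction on $j$. By the induction hypothesis and (C.3), Lemma 11 (iii) applies to $\mathcal A^i$ from time $P_i$ through iteration $k_0$, for each $i\le j-1$.

Apply (C.8) with $\mathcal A^{j-1}$ and $a'=0$. The first sum is at least $\frac12-3\tau$. For $j=2$, this follows from $\Delta_1>0$ and $B(1,0)=0$. For $j>2$, it follows from $\pi_{j-1}(0)\ge1-9\ell^2$. The second term is at least $-(1+3\tau)/10$. The normalized rate is thus at least $\frac14$, and the actual rate is at least $\theta\alpha v_{j-1}^m/96$.

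It remains to bound the loss before time $P_{j-1}$. Before $P_1$, the loss is at most $CR$. Between $P_i$ and $P_{i+1}$, we use (C.7) and (D.3). At the first iteration of time at least $P_{j-1}$, the difference is therefore at least
$$-CR-2v_{j-1}^m\sum_{i=1}^{j-2}4^{\,j-1-i}(P_{i+1}+1)\ \ge\ -C'v_{j-1}^mK^{j-1}R/\ell,$$
where $C'$ is independent of $K\ge8$.

At least $K^jR/(2\ell)$ further time passes before $P_j-R$. Choose $K$ so that $\theta\alpha K/192\ge C'+1$. From time $P_j-R$ through iteration $k_0$, the difference is then at least $v_{j-1}^mK^{j-1}R/\ell\ge R>2Y$. ■

### D.3. The timer releases

**Lemma 14** *We have $T_{k_0}\le\gamma^{-p-2}$. Moreover, $u_{1,0}\le\zeta$ from time $T_{k_0}+R$ on.*

**Proof** By Lemma 10 and compactness, there are $c_1,c_2>0$, independent of $m$, such that

$$\Delta_0\le-1\ \Longrightarrow\ u_{0,1}-u_{0,0}\ge c_1,\qquad\Delta_1\le1\ \Longrightarrow\ u_{1,1}\ge c_2. \tag{D.4}$$

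By (D.1), we have $d^k\le\psi(Y_0-\omega\alpha T_k/2)$. From time $C\gamma^{-p}$ on, this gives $4\theta d\le\alpha\gamma/4$ and hence $\operatorname{rate}(\Delta_0)\le-\alpha\gamma/2$. Since the rates are bounded, $\Delta_0\le-1$ from time $C\gamma^{-p-1}$ on. By (D.4), $\Delta_1$ then decreases at rate at least $\theta c_1/2$. Thus $T_{k_0}\le C\gamma^{-p-1}\le\gamma^{-p-2}$.

At iteration $k_0-1$, we have $0<\Delta_1\le\frac12$, and $\Delta_1$ has negative rate. Lemma 13 gives $W\le16\zeta$, so $u_{0,0}-u_{0,1}\le17\zeta$. If $\Delta_0>0$, both of these coordinates lie in $[\ell_0/4,1-\alpha]$, where $\varphi''$ is bounded. In either case, $\Delta_0\le C\zeta$.

From this iteration on, $d\le c_2/8$ for large $m$. As long as $\Delta_1\le1$, (D.1) and (D.4) give $\operatorname{rate}(\Delta_0)\le-\theta c_2$. In particular, $\Delta_0\le C\zeta$ persists. Since $\psi$ is $1$-Lipschitz, this implies $\operatorname{rate}(\Delta_1)\le C\zeta$.

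Within a constant time, $\Delta_0$ therefore reaches $-1$, while $\Delta_1$ stays below $\frac12+C\zeta\le1$. Afterwards both quantities decrease at rates bounded away from zero. Hence $\Delta_1\le C-cR\le-Y$ from time $T_{k_0}+R$ on, and (C.3) finishes the proof. ■

### D.4. The waiting times double

We divide the iterations into stages. Let $k_{-1}$ be the first iteration of time at least $P_m$. *Stage* $\nu$ consists of the iterations $k_\nu\le k<k_{\nu+1}$, and its duration is $\lambda_\nu:=T_{k_{\nu+1}}-T_{k_\nu}$. In particular, $\lambda_{-1}\ge R$.

In stage $\nu$, the *deficit* of a pair $(j,a)$ with $j\ge2$ and $a\ne z_j^\nu$ is $y_{j,z_j^\nu}-y_{j,a}$. For $0\le\nu<N$, the *challenger* is the pair $(j_{\nu+1},b_{\nu+1})$. We define $k_{\nu+1}$ as the first iteration after $k_\nu$ at which the challenger's deficit is at most $2Y$. If there is none, the stage is infinite.

An iterate of stage $\nu\ge0$ is *clean* if $u_{j,a}\le\zeta$ for all $j\ge2$ and all $a\notin\{z_j^{\nu-1},z_j^\nu\}$.

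**Lemma 15** *Let $0\le\nu<N$ and $k_\nu<\infty$. Then the following hold.*

(i) *At $k_\nu$, all deficits exceed $2Y$, except possibly that of $(j_\nu,a_\nu)$ when $\nu\ge1$, which is at least $-2Y$.*

(ii) *Every iterate of stage $\nu$ is clean.*

(iii) *During stage $\nu$, the challenger's deficit has normalized rate at least $-4\tau$. This rate is at most $-\tau/2$ whenever $\pi_{j_\nu}(a_\nu)\le\tau/100$. Every other deficit has normalized rate at least $\tau/2$. If $\nu\le N-2$, the deficit of $(j_{\nu+2},b_{\nu+2})$ has normalized rate at least $r_0/4$.*

(iv) *We have $\lambda_\nu\ge2\lambda_{\nu-1}$.*

**Proof** We use induction on $\nu$. Lemma 13 gives (i) for $\nu=0$. Assume (i) for stage $\nu$ and all four claims for the earlier stages.

*Step 1: A common profile.* Leave levels $0,1,j_{\nu-2},j_{\nu-1},j_\nu$ free, omitting those with negative subscripts. Pin every other level at its state in $\boldsymbol z^\nu$. All levels of this pattern are controlled. Let $\boldsymbol v$ be its profile.

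The earlier stages have duration at least $R$. By the induction hypothesis and Lemma 13, the iterates conform to the pattern throughout stage $\nu-1$ and for time $R$ before it. They also conform in stage $\nu$ as long as they remain clean. Therefore

$$\alpha v_j/24\le S_j\le v_j\qquad\text{for all }j \tag{D.5}$$

holds throughout stage $\nu-1$, and in stage $\nu$ as long as all its iterates so far are clean.

*Step 2: The rates.* For a legal configuration $\boldsymbol z$, define
$$\Gamma(\boldsymbol z;j,a):=B(z_{j-1},a)-B(z_{j-1},z_j)+r\big[B(a,z_{j+1})-B(z_j,z_{j+1})\big],$$
with $r$ as in (C.8). The bracket is omitted when $j=m$. On permitted pairs, $B$ takes values in $[-3\tau,0]$. Since $r_0\le r\le\frac1{10}$, changing level $j$ to state $a$ gives

$$\begin{cases}\Gamma\ge r_0-3\tau\ge r_0/2&\text{for an illegal change},\\ \Gamma\ge0.7\tau&\text{for the backward change},\\ -3.3\tau\le\Gamma\le-0.7\tau&\text{for the forward change}.\end{cases} \tag{D.6}$$

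In all cases, $|\Gamma|\le2$.

Consider an iterate of stage $\nu$ up to which the stage has been clean, and put $\mu:=\pi_{j_\nu}(a_\nu)$. In each level, the coordinates bounded by $\zeta$ carry a fraction at most $9\ell^2$ of the mass. By (C.8), the normalized rate of the deficit of $(j,a)$ is within $\tau/10$ of

$$\begin{cases}\mu\,\Gamma(\boldsymbol z^{\nu-1};j,a)+(1-\mu)\,\Gamma(\boldsymbol z^\nu;j,a),&j\ne j_\nu,\\ \Gamma(\boldsymbol z^\nu;j,a),&j=j_\nu.\end{cases} \tag{D.7}$$

By Lemma 7 (iii), the only forward change that appears in (D.7) is the challenger's change of $\boldsymbol z^\nu$. Thus (D.6) gives the first three bounds in (iii).

For the last bound, we check that the changes to $(j_{\nu+2},b_{\nu+2})$ appearing in (D.7) are illegal. If $j_{\nu+2}=j_\nu$, this follows from Lemma 7 (ii) and (iii). Otherwise $|j_{\nu+2}-j_\nu|=2$, whereas the legal changes of $\boldsymbol z^{\nu-1}$ and $\boldsymbol z^\nu$ at levels $j\ge2$ occur within distance one of $j_\nu$.

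It follows that all deficits other than the challenger's increase. The challenger's deficit exceeds $2Y$ throughout the stage by definition. By (i) and (C.3), the next iterate of the stage is also clean. The first iterate is clean by (i), so induction on $k$ proves (ii) and (iii).

*Step 3: Doubling.* Let $j=j_{\nu+1}$. Level $j$ has the same reference state in stages $\nu-1$ and $\nu$. During stage $\nu-1$, the deficit of $(j,b_{\nu+1})$ started above $2Y$ and had normalized rate at least $r_0/4$. For $\nu=0$, this is Lemma 13. For $\nu\ge1$, it follows from the induction hypothesis and Lemma 7 (ii).

By (D.5), this deficit is at least $2Y+\theta\alpha r_0v_{j-1}\lambda_{\nu-1}/96$ at $k_\nu$. During stage $\nu$, it decreases at rate at most $4\tau\theta v_{j-1}$. Hence
$$\lambda_\nu\ge\frac{\alpha r_0}{384\tau}\lambda_{\nu-1}=2\lambda_{\nu-1}.$$

*Step 4: The next stage.* Suppose $k_{\nu+1}<\infty$. Every deficit other than the challenger's has increased at rate at least $\theta\tau\ell/2\ge\ell^2$. At $k_{\nu+1}$, it is therefore at least $-2Y+\ell^2R>4Y$.

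Passing to the reference configuration $\boldsymbol z^{\nu+1}$ lowers the deficits at level $j_{\nu+1}$ by at most $2Y$. The new deficit of $(j_{\nu+1},a_{\nu+1})$ is at least $-2Y$. This proves (i) for $\nu+1$. ■

**Proof of Proposition 9** By Lemma 15 (iv), either some stage is infinite or $T_{k_N}\ge2^NR$. Since $T_k\le k/9$, every iteration $k\le2^N$ comes before $k_0$ or belongs to a stage $0\le\nu<N$.

First suppose $T_k\le T_{k_0}+R$. We have $\frac\alpha2\gamma^{p+3}\le g_q\le2\gamma^{p+3}$. By Lemma 14, $y_q$ has decreased by at most $1$, so $q\ge\psi(-Y_0)$. Moving $q$ to zero gives a gap of at least $c\gamma^{p+3}\ge\kappa$.

Now consider a later iteration, in stage $\nu$. We find a level $j$ and states $a,b$ such that

$$g_{j,a}-g_{j,b}\ge\ell^2,\qquad u_{j,a}\ge\ell^2. \tag{D.8}$$

If $\pi_{j_\nu}(a_\nu)\le\tau/100$, take $(j,a,b)=(j_{\nu+1},a_{\nu+1},b_{\nu+1})$. Lemma 15 (iii) gives the first inequality, and cleanness gives $u_{j,a}\ge\ell-9\zeta$.

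Otherwise $\nu\ge1$, by Lemma 14. Take $(j,a,b)=(j_\nu,a_\nu,b_\nu)$. Lemma 15 (iii) again gives the first inequality, and $u_{j,a}\ge\tau\ell/100$.

Since $u_{j,b}\le1-\alpha$, it is feasible to transfer mass $\ell^2$ from $u_{j,a}$ to $u_{j,b}$. By (D.8), the gap is at least $\ell^4\ge\kappa$. ■

## Appendix E. Proof of main results

### E.1. Proof of Theorem 2

Set $\beta:=\min\{\frac12,\frac1{9\bar t}\}$. Identify a block $I$ of $9m-8$ consecutive indices with the coordinates of the trap, and extend $Q^\circ$ by zero outside $I\times I$. Call the block *hard* if every entry in the band with at least one index in $I$ satisfies the following conditions.

- If both indices belong to levels $j\ge2$, then $Q_{ii'}/\beta\in[Q^\circ_{ii'}-\delta,\,Q^\circ_{ii'}]$.
- Otherwise, $|Q_{ii'}/\beta-Q^\circ_{ii'}|\le\kappa/(2L)$.

There are at most $9mL$ conditions of the first kind, each with probability at least $c\beta\delta$. There are at most $(7+2w)L$ conditions of the second kind, each with probability at least $c\beta\kappa/L$. Since $\kappa\ge C^{-m}$, each block is hard with probability at least $p_m:=C_0^{-m}$, for a constant $C_0$.

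For a hard block, there is a trap $M$ such that
$$\|\beta^{-1}\nabla_If(\boldsymbol x)-M\boldsymbol x_I\|_\infty\le\kappa/2\qquad\text{for all }\boldsymbol x\in\mathcal X.$$
Proposition 9 therefore applies with steps $\beta t_k$, whatever the other coordinates do. The block contributes at least $\beta\kappa$ to the sum (1.2) for every $k\le2^N$.

Put $n_m:=9m+w$. We can place $\lfloor n/n_m\rfloor$ blocks so that no entry of the band touches two of them. Their hardness events are then independent. Choose a constant $C_1>1$ such that

$$\frac{\beta\kappa p_m}{16n_m}\ge C_1^{-m}\qquad\text{for all large }m, \tag{E.1}$$

and set $m:=\lfloor\log(1/\epsilon)/\log C_1\rfloor$. Then $C_1^{-m}\ge\epsilon$.

If $n<n_m$, then $\epsilon n\le\frac1{16}$ and the probability claim is vacuous. Otherwise, the expected number of hard blocks is at least
$$\frac{np_m}{2n_m}\ge\frac{8\epsilon n}{\beta\kappa}\ge8\epsilon n.$$
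By the Chernoff bound, at least half the expected number occur with probability at least $1-e^{-\epsilon n}$. On this event, $\operatorname{Gap}(\boldsymbol x^k)\ge4\epsilon n$ for all $k\le2^{2^m-3}$. For small $\epsilon$, the last quantity is at least $\exp(\epsilon^{-c})$. The event depends only on $Q$, so the conclusion holds simultaneously for all well-centered initial points and all admissible steps.

For a uniformly random initial point, take $\alpha=\frac14$ and also require a hard block to satisfy $\boldsymbol x_I^0\in[\frac14,\frac34]^I$. This multiplies $p_m$ by at least $2^{-9m}$ and preserves independence. The same argument applies. ■

### E.2. Proof of Theorem 6

Require a hard block to satisfy, in addition, $|b_i|\le\beta\kappa/2$ for all $i\in I$. The linear term is then absorbed into the error allowed by Proposition 9. The probability of hardness is at least $p_m(c\beta\kappa)^{9m}\ge C^{-m^2}$. Thus (E.1) holds for this probability with $C_1^{-m^2}$ on the right. Taking $m:=\lfloor\sqrt{\log(1/\epsilon)/\log C_1}\rfloor$ in the preceding proof gives the result. ■

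### E.3. Proof of Theorem 4

We find a long range of iterations in which most coordinates hardly move. Their gradients are then nearly constant, so every substantial gradient has time to drive its coordinate to the correct endpoint.

Put $\epsilon_1:=\epsilon/(6L^2)$. We may assume $\epsilon^3n\ge\log2$, since otherwise the claim is vacuous. The parameters $m,\lambda,\eta$ below are unrelated to those of the trap.

*Step 1: Most neighborhoods are nondegenerate.* Call index $i$ *monotone* if every entry in row $i$ of $Q$ is nonpositive. The sequence $x_i^k$ is then nondecreasing. A *wall* consists of $w$ consecutive monotone indices. Call $i$ *regular* if $m<i\le n-m$ and the following hold:

- each of $[i-m,i-1]$ and $[i+1,i+m]$ contains a wall;
- for every nonempty $F\subseteq[i-m,i+m]$, the matrix $Q_{FF}$ is invertible and $\|Q_{FF}^{-1}\|_2\le8^m$.

A given position holds a wall with probability at least $2^{-wL}$. Positions spaced $2w$ apart give independent events.

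For the second condition, we use Wegner's argument [13]. For $s>0$, the number of eigenvalues of $Q_{FF}$ in $[-s,s]$ is at most $2s\operatorname{Im}\operatorname{tr}(Q_{FF}-\mathrm is)^{-1}$. By the Schur complement formula, each diagonal entry of this resolvent equals $1/(Q_{jj}-z_j)$, where $z_j$ is independent of $Q_{jj}$ and $\operatorname{Im}z_j>0$. Integrating over $Q_{jj}$ bounds its expected imaginary part by $\pi/2$. The probability of an eigenvalue in $[-s,s]$ is therefore at most $\pi s|F|$.

An index $m<i\le n-m$ thus fails to be regular with probability at most
$$2(1-2^{-wL})^{\lfloor m/(2w)\rfloor}+2^{2m+1}\pi(2m+1)8^{-m}.$$
Choose $m=\lceil C\log(1/\epsilon)\rceil$ so that this is at most $\epsilon_1$.

Each of the at most $(w+1)n$ independent entries affects the regularity of at most $4m+2$ indices. By the bounded differences inequality [11], the number of irregular indices exceeds its mean by more than $\epsilon_1n$ with probability at most
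$$\exp\Big(-\frac{2\epsilon_1^2n}{(w+1)(4m+2)^2}\Big)\le e^{-\epsilon^3n}$$
for small $\epsilon$. Since $2m\le\epsilon_1n$, we may work on the event that at most $3\epsilon_1n$ indices are irregular. This event depends only on $Q$.

*Step 2: A quiet window.* Let $0<\eta\le\lambda<\frac14$ and an integer $\Lambda\ge2$ be chosen below, and set $J:=\lceil3(2m+1)/(\eta\epsilon_1)\rceil$. Consider the windows $[\Lambda^j,\Lambda^{j+1}]$ for $0\le j<J$.

The *cost* of index $i$ in a window is the sum of its squared increments there. If $i$ is monotone, we add its total increase over the window. By Lemma 1 (ii), all costs over all windows sum to at most $3n$. Fix a window $[k_*,\Lambda k_*]$ of total cost at most $3n/J$.

Call $i$ *calm* if it is regular and every index within distance $m$ has cost at most $\eta$. By the choice of $J$, at most $4\epsilon_1n$ indices are not calm.

*Step 3: Calm coordinates hardly move.* Fix a calm index $i$ and a wall on each side of it. Let $I$ be the set of indices strictly between these walls. The gradients on $I$ depend only on $I$ and the walls.

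Put $\lambda':=t\lambda(\lambda/4)^p\le\lambda/2$. A step in the window is *short* if every coordinate in $I$ moves by at most $\lambda'$. At the start of a short step, classify each coordinate in $I$ according to whether it lies below $\lambda$, above $1-\lambda$, or in $[\lambda,1-\lambda]$. Let $F$ be the set of indices in the last class.

A coordinate in $F$ stays within $[\lambda/2,1-\lambda/2]$ during the step. There $\varphi''\le(4/\lambda)^p$, so (A.2) gives $\|\boldsymbol g_F\|_\infty\le\lambda$.

Suppose two short steps start at $\boldsymbol x$ and $\boldsymbol x'$ and have the same classification. These points differ by at most $\lambda$ in each coordinate of $I\setminus F$ and of the walls. Hence
$$\|Q_{FF}(\boldsymbol x_F-\boldsymbol x_F')\|_\infty\le(L+2)\lambda.$$
Regularity gives $|x_i-x_i'|\le8^m\sqrt{2m+1}\,(L+2)\lambda$, whether or not $i\in F$. There are at most $3^{2m+1}$ classifications. The union of the segments traversed by $x_i$ during short steps therefore has measure at most $C^m\lambda$.

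In every other step, $|x_i^{k+1}-x_i^k|\le\|\boldsymbol x_I^{k+1}-\boldsymbol x_I^k\|_2^2/\lambda'$. These steps move $x_i$ by at most $(2m+1)\eta/\lambda'$ in total. The segments from all steps cover the interval between the extreme values of $x_i$. Thus, over the window,

$$\max_kx_i^k-\min_kx_i^k\le C^m\lambda+(2m+1)\eta/\lambda'. \tag{E.2}$$

Choose first $\lambda$ and then $\eta$ so that the right side is at most $\epsilon_1$. Since $m=O(\log(1/\epsilon))$, both can be taken at least $\epsilon^C$.

*Step 4: The end of the window is nearly stationary.* Choose the least integer $\Lambda\ge2$ such that

$$tL\big(\epsilon_1(\Lambda-1)-1\big)\ge Y_0+|\varphi'(\epsilon_1)|+|\varphi'(1-\epsilon_1)|. \tag{E.3}$$

By (A.1), $\Lambda\le\epsilon^{-C}$.

Let $i$ be an index such that all indices within distance $w$ are calm. By (E.2), $g_i$ varies by at most $L\epsilon_1$ in the window. Each step changes $y_i$ by at most $tL$, so $|y_i^{k_*}|\le Y_0+tLk_*$. At the last iteration $\Lambda k_*$, there are three cases.

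- If $|g_i|\le2L\epsilon_1$, then index $i$ contributes at most $2L\epsilon_1$ to (1.2).
- If $g_i>2L\epsilon_1$, then $g_i>L\epsilon_1$ throughout the window. By (A.2) and (E.3), the final value satisfies $x_i\le\epsilon_1$. The contribution is at most $L\epsilon_1$.
- If $g_i<-2L\epsilon_1$, then $g_i<-L\epsilon_1$ throughout the window. Either $x_i$ reaches $1$ and stays there, or (A.2) and (E.3) give $x_i\ge1-\epsilon_1$ at the end. The contribution is again at most $L\epsilon_1$.

There are at most $4L\epsilon_1n$ other indices, and each contributes at most $L$. Therefore
$$\operatorname{Gap}(\boldsymbol x^{\Lambda k_*})\le(2L+4L^2)\epsilon_1n\le\epsilon n.$$
Finally, $J$ and $\Lambda$ are polynomially bounded in $1/\epsilon$, so $\Lambda k_*\le\Lambda^J\le\exp(\epsilon^{-C})$. ■

Corollary 5 follows by intersecting the events of Theorems 2 and 4.
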